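# The Saturation Ratio of Gaussian Measurements with Quadratically Decreasing SNR: 2.583 for Sublinearly Many Snapshots and 4 Otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the SNR per measurement decreases quadratically with the number $m$ of measurements, Lu, Dai and Eldar showed for three signal models that the mean squared error is minimised by at most $2n$ Gaussian measurements, where $n$ is the signal dimension. We ask how far a bound of this kind extends. We allow $L$ signals (snapshots) measured with one Gaussian matrix, any prior and any bounded loss. In the limit $n\to\infty$, we determine the smallest ratio $m/n$ beyond which increasing the ratio never lowers the Bayes risk. It equals $2.5832\ldots$ if $L=o(n)$, and $4$ for every other sequence $L$. Explicit losses show that neither constant can be reduced. The bound for $L=o(n)$ comes from simulating the larger system from the smaller one, using a total variation deconvolution theorem for Wishart matrices. The results hold in both the real and complex domains.

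**Index Terms.** Comparison of experiments, free convolution, multiple measurement vectors, sampling rate, Wishart matrices.

## I. Introduction

In a linear sensing system with a fixed noise level, an extra measurement cannot hurt, since the receiver may discard it. This changes when the measurements share a fixed energy and the sampling noise grows with the sampling rate. Lu, Dai and Eldar [1] studied this situation, in which the SNR per measurement is proportional to $1/m^2$. Using the state evolution of approximate message passing, they showed that the ratio $\delta=m/n$ minimising the mean squared error (MSE) is at most $2$ for Gaussian, Bernoulli-Gaussian and least-favourable signals.

A sampling circuit is usually built before its use is known, and it then acquires many signals. We therefore look for a bound that holds for every prior and every bounded loss, when $L$ snapshots share one Gaussian matrix. We call the smallest ratio beyond which more measurements asymptotically never help the *saturation ratio* $\delta_{\rm sat}$. Our main result is

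$$
\delta_{\rm sat}=\begin{cases}\delta_*=2.5832\ldots&\text{if }L/n\to0,\\ 4&\text{otherwise,}\end{cases}
$$

where $\sqrt{\delta_*}$ is the root larger than $1$ of $4s^3-3s^2-8s+4$. In particular, $\kappa n$ snapshots already give the value $4$, however small $\kappa>0$ is.

Both lower bounds come from examples with Gaussian signals. The one leading to $4$ works at any fixed SNR, and asks the receiver to report a calibrated error covariance. The one leading to $\delta_*$ uses an SNR that grows with $n$. Their losses are not the MSE, so they limit extensions of [1] without contradicting it.

We compare systems in the sense of Le Cam [2]. For fixed design matrices and known noise, Hansen and Torgersen [3] showed that one system is more informative than another exactly when their information matrices are ordered, and Swensen [4] computed the deficiencies. Applied here, this ordering gives only $\delta_{\rm sat}\le4$. It is not a necessary condition for random matrices, because a simulator may choose which matrix to report. Majorisation of spectra was used in [5] to compare the performance of a message passing algorithm. Simulation of a larger sample from a smaller one is studied in [6].

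The main difficulty is to cover every $L=o(n)$. An $L\times L$ Wishart matrix with order $n$ degrees of freedom is asymptotically Gaussian in total variation only when $L=o(n^{1/3})$ [7], [8]. An infinite sequence of further regimes lies above this scale [9]. We treat them together by showing that, for nearly Gaussian matrix ensembles, free convolution describes sums of independent matrices in total variation. The proof draws on the superconvergence phenomenon of [10] and the Schwinger–Dyson estimates of [11]. Its central step is a quantitative, perturbative form of the convergence of conditional expectations studied in [12].

Section II sets up the problem and Section III develops the deconvolution result. Sections IV and V treat the real and complex domains. Section VI collects the bounds, and the Appendix proves the convolution theorem.

## II. System Model

### A. Quadratically Decreasing SNR with Several Snapshots

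The receiver observes $A$ and

$$Y=AX+W,\qquad X\in\mathbb R^{n\times L}.$$

As in [1], $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries and $W$ has i.i.d. $\mathcal N(0,\sigma_0^2m/n)$ entries. The matrices $A$, $X$ and $W$ are independent. By rescaling we take $\sigma_0=1$. We fix $\delta>0$, set $m=\lceil\delta n\rceil$ and let $n\to\infty$, with $L=L_n\ge1$ arbitrary.

We write $\mathrm{Tr}$ for the trace and $\mathrm{tr}$ for the trace divided by the dimension. For matrices, $\|\cdot\|$ is the operator norm. The letter $Z$ denotes a matrix with i.i.d. standard Gaussian entries.

### B. Tasks and the Saturation Ratio

A *task* consists of a prior on $X$, a decision space, and a loss in $[0,1]$ that is a function of $X$ and the decision. It may depend on $n$, but not on $A$ or $\delta$. Let $\mathrm{Risk}_n(\delta)$ be its Bayes risk. We say that $\delta$ *dominates* $\delta'$ if

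$$\limsup_{n\to\infty}\ \sup_{\text{tasks}}\,[\mathrm{Risk}_n(\delta)-\mathrm{Risk}_n(\delta')]\le0,$$

and we define

$$\delta_{\rm sat}=\inf\{\delta_0>0:\ \delta\text{ dominates }\delta'\text{ whenever }\delta_0\le\delta<\delta'\}.$$

A ratio $\delta_0$ is the *unique optimum* of a task if $\limsup\mathrm{Risk}_n(\delta_0)<\liminf\mathrm{Risk}_n(\delta)$ for every $\delta\ne\delta_0$. A unique optimum cannot exceed $\delta_{\rm sat}$.

We say that $\delta$ *simulates* $\delta'$ if some randomised map of the data at ratio $\delta$ reproduces the law of the data at ratio $\delta'$ with total variation error $o(1)$, uniformly in $X$. Simulation implies domination. A simulator for $L$ snapshots also handles fewer, since one can append columns of pure noise and discard them afterwards.

### C. Least-Squares Reduction

For $\delta>1$, the least-squares estimate is $X+\Sigma^{1/2}Z$, where $\Sigma=(m/n)(A^TA)^{-1}$. This estimate and $\Sigma$ form a sufficient statistic, so it is enough to simulate them.

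We can write $\Sigma=U\Lambda U^T$, where $U$ is Haar distributed and independent of the eigenvalues $\lambda_1\le\dots\le\lambda_n$. By the Marchenko–Pastur law, the limiting spectral distribution $\mu_\delta$ has density

$$\frac{\sqrt{q_\delta(\lambda)_+}}{2\pi\lambda^2},\qquad q_\delta(\lambda)=-(\delta-1)^2\lambda^2+2\delta^2(\delta+1)\lambda-\delta^4.\tag{1}$$

Its support $[a_\delta,b_\delta]$ and first two moments are given by

$$a_\delta=\frac{\delta^2}{(\sqrt\delta+1)^2},\quad b_\delta=\frac{\delta^2}{(\sqrt\delta-1)^2},\quad m_1(\delta)=\frac{\delta^2}{\delta-1},\quad m_2(\delta)=\frac{\delta^5}{(\delta-1)^3}.$$

The extreme eigenvalues converge to the edges [13]. Hence, if $Q_\delta$ is the quantile function of $\mu_\delta$,

$$\max_i|\lambda_i-Q_\delta(i/n)|\to0\quad\text{in probability}.\tag{2}$$

The three constants can be seen in these formulas. The mean $m_1$ is minimised at $\delta=2$. The edge $b_\delta$ decreases to $b_4=16$ and then increases. Finally, differentiation gives

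$$m_2'(\delta)-2a_\delta m_1'(\delta)=\frac{\delta^3}{(\delta-1)^4}\,h(\delta),\qquad h(\delta)=4\delta^{3/2}-3\delta-8\delta^{1/2}+4.\tag{3}$$

The function $h$ is convex, with $h(1)=-3$ and $h(2.6)>0$. Its only zero in $(1,\infty)$ is $\delta_*$.

**Lemma 1.** *For $1<\delta<\delta'$ there is $p_0\in(0,1]$ such that $Q_{\delta'}>Q_\delta$ on $[0,p_0)$ and $Q_{\delta'}\le Q_\delta$ on $(p_0,1]$.*

*Proof.* Let $D(\lambda)=\mu_\delta([0,\lambda])-\mu_{\delta'}([0,\lambda])$. Since $q_{\delta'}-q_\delta$ is a concave quadratic, $D$ is successively nondecreasing, nonincreasing and nondecreasing. It vanishes for large $\lambda$, so it is nonpositive in the last phase. Thus $\{D>0\}$ is an interval, and it contains $(a_\delta,a_{\delta'}]$ because $a_\delta$ is strictly increasing in $\delta$. For $0<p<1$, we have $Q_{\delta'}(p)>Q_\delta(p)$ exactly when $D(Q_{\delta'}(p))>0$. ∎

## III. Deconvolution of Wishart Matrices

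Let $\nu$ be a compactly supported law with Cauchy transform $\gamma(x)=\int(x-y)^{-1}d\nu(y)$. Its R-transform is defined by $1/\gamma+R(\gamma)=x$ near infinity. R-transforms add when free random variables are added [14].

We call an $n$-dependent function $R$ *near-linear with slope $v>0$* if it is analytic on discs about $0$ with radii tending to infinity, is real on the real axis, and converges locally uniformly to $g\mapsto vg$. The existence of $\nu$ in the next lemma is due to [10]. We include a proof because we need the potential $V$ explicitly.

**Lemma 2.** *Let $R$ be near-linear with slope $v$. For $x$ in any fixed disc and large $n$, the equation*

$$1+gR(g)=xg\tag{4}$$

*has exactly two roots in any fixed, sufficiently large disc. Their sum, denoted $V'(x)$, is analytic and converges locally uniformly to $x/v$. Moreover, $R$ is the R-transform of a law $\nu$ whose support is a nondegenerate interval in $[-3\sqrt v,3\sqrt v]$, and every polynomial $q$ satisfies*

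$$\int V'q\,d\nu=\iint\frac{q(x)-q(y)}{x-y}\,d\nu(x)\,d\nu(y).\tag{5}$$

*Proof.* Compare (4) with $1+vg^2=xg$ using Rouché's theorem. This gives two roots. Their sum $V'$ and product $\Pi$ are analytic, real on the real axis, and converge to $x/v$ and $1/v$. By Hurwitz's theorem,

$$V'^2-4\Pi=(x-x_-)(x-x_+)\,r(x)^2,$$

with real $x_\pm\to\pm2\sqrt v$ and analytic $r\to1/v$. Consider the root

$$\gamma=\tfrac12\Big(V'-r\sqrt{(x-x_-)(x-x_+)}\Big).$$

For $|x|\ge3\sqrt v$, Rouché's theorem gives exactly one root of (4) in $|g|<v^{-1/2}$, and this root is asymptotic to $1/x$ at infinity. It agrees with $\gamma$, which converges to the semicircle Cauchy transform. So $\gamma$ extends analytically to $\mathbb C\setminus[x_-,x_+]$.

By Cauchy's formula, $\gamma$ is the transform of the probability density $r(x)\sqrt{(x-x_-)(x_+-x)}/2\pi$. Its R-transform is $R$ by (4). Integrating $q(\gamma^2-V'\gamma)=-q\Pi$ around $[x_-,x_+]$ gives (5). ∎

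Let $\mathsf P_B(R)$ be the law on symmetric $L\times L$ matrices with density proportional to

$$\mathbf 1\{\|T\|\le B\}\exp\!\big(-\tfrac L2\mathrm{Tr}\,V(T)\big).$$

**Theorem 3.** *Let $L\to\infty$, let $K$ be fixed, and let $R_0,\dots,R_K$ be near-linear. For every sufficiently large constant $B$, the sum of independent matrices $T_k\sim\mathsf P_B(R_k)$ is within total variation $o(1)$ of $\mathsf P_{(K+1)B}(R_0+\dots+R_K)$.*

The proof is in the Appendix. No relation is assumed between $L$ and the rate at which the $R_k$ converge, which is why all sublinear scales can be treated together.

Let $\mathsf W_L(d)$ be the Wishart law, that is, the law of $Z^TZ$ for $Z\in\mathbb R^{d\times L}$.

**Lemma 4.** *Let $L\to\infty$ and $L=o(d)$. Let $G\sim\mathsf W_L(d)$, and let $G_k\sim\mathsf W_L(d_k)$, $1\le k\le K$, be independent, where $K$ is fixed, $d_k/d\to\pi_k>0$ and $\sum_k\pi_k\le1$. Let $c,c_k>0$ be constants with $\sum_k\pi_kc_k^2<c^2$. Then there is a random matrix $M\succeq0$, independent of the $G_k$, such that $M+\sum_kc_kG_k$ is within total variation $o(1)$ of $cG$.*

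*Proof.* Put

$$T=\frac{c\,(G-(d-1)I)}{\sqrt{dL}},\qquad \theta=c\sqrt{L/d},\qquad v_n=c^2(d-1)/d.$$

The Wishart density is proportional to $(\det G)^{(d-L-1)/2}e^{-\mathrm{Tr}\,G/2}$. So $T$ has density proportional to $e^{-\frac L2\mathrm{Tr}V(T)}$, with

$$V'(x)=\frac{x+\theta}{v_n+\theta x}.$$

This is the sum of the roots of (4) for the near-linear function $R(g)=v_ng/(1-\theta g)$. The standard bounds on Gaussian singular values give $\|G-dI\|=O(\sqrt{dL})$ with probability tending to one. Hence $T$ is within $o(1)$ of $\mathsf P_B(R)$ for every large $B$.

Define $T_k$ and $R_k$ in the same way from $(c_k,d_k)$, keeping the normalisation $\sqrt{dL}$. Then $R_k$ has slope $\pi_kc_k^2$, so $R_0=R-\sum_{k\ge1}R_k$ is near-linear with positive slope. Take $T_0\sim\mathsf P_B(R_0)$ and

$$M=\sqrt{dL}\,T_0+\Big(c(d-1)-\sum_kc_k(d_k-1)\Big)I.$$

By Cauchy–Schwarz, $\sum_k\pi_kc_k<c$. The second term is therefore positive and of order $d$, while the first is $o(d)$. Thus $M\succeq0$ for large $n$, and Theorem 3 completes the proof. ∎

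## IV. Analysis in Real Domain

### A. Sublinearly Many Snapshots

The simulator below mixes noisy directions with quiet ones. It hides the mixing by adding a deliberate error in the quietest directions.

**Theorem 5.** *Let $L=o(n)$ and $1<\delta<\delta'$. Then $\delta$ simulates $\delta'$ if*

$$m_2(\delta')-m_2(\delta)>2a_\delta\,\big(m_1(\delta')-m_1(\delta)\big).\tag{6}$$

*Proof.* By adding snapshots we may assume $L\to\infty$.

*Step 1: discretisation.* Let

$$H(p)=\int_0^p\big[(Q_{\delta'}-a_\delta)^2-(Q_\delta-a_\delta)^2\big].$$

By Lemma 1, $H$ is increasing and then nonincreasing, with $H'(0)>0$. Condition (6) says that $H(1)>0$. Hence $H(p)\ge2\eta p$ on $[0,1]$ for some $\eta>0$.

Set $\alpha_i=Q_\delta(i/K)+1/K$ and $\beta_j=Q_{\delta'}((j-1)/K)-1/K$ for $1\le i,j\le K$. By uniform continuity, a large fixed $K$ gives $\beta_1>\alpha_1$ and

$$\sum_{j\le k}(\beta_j-\alpha_1)^2\ge\sum_{i\le k}\big[(\alpha_i-\alpha_1)^2+\eta\big],\qquad 1\le k\le K.$$

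The summands on each side are nondecreasing. Increasing the $K$-th summand on the right until the totals agree gives a majorisation. By the Hardy–Littlewood–Pólya theorem, there is then a doubly stochastic matrix $D$ with

$$\sum_iD_{ji}(\alpha_i-\alpha_1)^2<(\beta_j-\alpha_1)^2\quad\text{for all }j.\tag{7}$$

After a small perturbation towards the uniform matrix, all $D_{ji}$ are positive.

Split $\{1,\dots,n\}$ into $K$ consecutive blocks of sizes $n/K+O(1)$. Let $\Lambda_\alpha$ and $\Lambda_\beta$ be the diagonal matrices equal to $\alpha_i$ and $\beta_i$ on block $i$. Let $\Lambda'$ be an independent draw of the eigenvalues at ratio $\delta'$. By (2), $\Lambda\preceq\Lambda_\alpha$ and $\Lambda_\beta\preceq\Lambda'$ with probability tending to one. Since Gaussian noise can always be added, it suffices to simulate

$$(U',\,X+U'\Lambda_\beta^{1/2}Z')\quad\text{from}\quad(U,\,X+U\Lambda_\alpha^{1/2}Z),$$

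where $U$ and $U'$ are Haar distributed.

*Step 2: mixing.* Permute the diagonal of $\Lambda_\alpha$, together with the columns of $U$, so that block $j$ contains $D_{ji}n/K+O(1)$ entries equal to $\alpha_i$. Call this diagonal block $\Lambda_j$, and let $n_j$ be its size.

By (7), Lemma 4 applies to block $j$ with $d=n_j$, $c=\beta_j-\alpha_1$ and $c_i=\alpha_i-\alpha_1$ for $i\ge2$. Draw the resulting matrices $M_j$ independently. Let $P_j\in\mathbb R^{n_j\times L}$ contain $M_j^{1/2}$ in $L$ of the rows where $\Lambda_j$ equals $\alpha_1$, and zeros elsewhere. There are enough such rows because $D_{j1}>0$ and $L=o(n)$.

Stack the $P_j$ into a matrix $P$ and add $UP$ to the observation. Report $U'=U\,\mathrm{diag}(O_1,\dots,O_K)$, where the $O_j$ are independent Haar matrices. The output is $X+U'\Xi$, where $\Xi$ has independent blocks

$$\Xi_j=O_j^T(\Lambda_j^{1/2}Z_j+P_j).$$

Conditionally on all the $O_j$, $Z_j$ and $P_j$, the matrix $U'$ is Haar distributed. It is therefore independent of $\Xi$.

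*Step 3: the law of a block.* In distribution,

$$\Xi_j=O_j^TN_j+\sqrt{\alpha_1}\,Z_j'',\qquad N_j=(\Lambda_j-\alpha_1I)^{1/2}Z_j+P_j,$$

with $Z_j''$ independent of $O_j^TN_j$. The two terms of $N_j$ occupy disjoint rows, so

$$N_j^TN_j=M_j+\sum_{i\ge2}(\alpha_i-\alpha_1)G_i$$

with independent Wishart matrices $G_i$. By Lemma 4, this is within $o(1)$ of $(\beta_j-\alpha_1)\mathsf W_L(n_j)$.

All left-rotation-invariant random matrices of a given size have the same conditional law given their Gram matrix. Hence $O_j^TN_j$ is within $o(1)$ of $\sqrt{\beta_j-\alpha_1}\,Z_j'$, and $\Xi_j$ is within $o(1)$ of $\sqrt{\beta_j}\,Z_j'$. There are finitely many blocks, and none of the errors depends on $X$. ∎

### B. Linearly Many Snapshots

With order $n$ snapshots, a small deliberate error can no longer hide the mixing. We show this with a task that compares a reported covariance with the realised errors. Its quadratic check is modelled on the covariance test of Ledoit and Wolf [15].

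**Theorem 6.** *Fix $\sigma_x^2>0$ and $\delta_0\in(2,4)$. There is $c>0$ with the following property. If $L\ge\kappa n$ for a constant $\kappa>0$, then some task with an i.i.d. $\mathcal N(0,\sigma_x^2)$ prior satisfies*

$$\mathrm{Risk}_n(\delta_0)\to0,\qquad \mathrm{Risk}_n(\delta)\to1\quad\text{for every positive }\delta\ne\delta_0\text{ with }\delta>\delta_0-c\kappa.$$

*In particular, $\delta_0$ is its unique optimum if $\kappa\ge4/c$.*

*Proof. Step 1: two spectral averages.* Given the data, the columns of $X$ are independent Gaussian vectors with covariance

$$\Gamma=\big((n/m)A^TA+\sigma_x^{-2}I\big)^{-1}\preceq\sigma_x^2I.$$

Its limiting spectral law $\tilde\mu_\delta$ is weakly continuous in $\delta$. For $\delta>1$, it is the image of $\mu_\delta$ under $\psi(\lambda)=\lambda\sigma_x^2/(\lambda+\sigma_x^2)$. For $\delta\le1$, its support contains $\sigma_x^2$, which has mass $1-\delta$.

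The mean $e(\delta)$ of $\tilde\mu_\delta$ is the Gaussian MSE, and it satisfies $e=\psi(\delta+e/\delta)$ [1]. For $\delta\ge2$ we have $e<m_1(\delta)\le\delta^2$, so implicit differentiation gives $0<e'(\delta)<2$.

For a threshold $\lambda_0$, let

$$f(x)=(x-\psi(\lambda_0))_+^2,\qquad F(\delta)=\int f\,d\tilde\mu_\delta.$$

If $\lambda_0=b_{\delta_0}$, then $F(\delta_0)=0$. For the same choice, $F$ is continuous and positive on $(0,2]$, with a positive limit at $0$. We can therefore fix $\lambda_0\in[16,b_{\delta_0})$ such that $F(\delta_0)<\inf_{\delta\le2}F(\delta)$.

For $2\le\delta\le\delta_0$, the function $\partial_\delta q_\delta(\lambda)$ is decreasing in $\lambda\ge16$, and

$$\partial_\delta q_\delta(16)=-4(\delta-4)(\delta^2-20\delta+32)<0.$$

So $q_\delta\ge q_{\delta_0}+c_0(\delta_0-\delta)$ on $[16,\infty)$ for some $c_0>0$. Use this in (1) when $\delta\ge2$, and use the choice of $\lambda_0$ when $\delta<2$. We obtain constants $c_1,c_2>0$ such that

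$$F(\delta)-F(\delta_0)\ge c_1(\delta_0-\delta),\qquad|e(\delta_0)-e(\delta)|\le c_2(\delta_0-\delta)\tag{8}$$

for all $0<\delta<\delta_0$.

*Step 2: the task.* Let $\ell=\lceil\kappa n\rceil$. A decision consists of estimates of the first $\ell$ snapshots and a matrix $C$ with $0\preceq C\preceq\sigma_x^2I$. Let $\hat C=\ell^{-1}\sum_{j\le\ell}(x_j-\hat x_j)(x_j-\hat x_j)^T$. The loss is $0$ if the specifications

$$\mathrm{tr}\,C\le e(\delta_0)+\epsilon_n,\qquad\mathrm{tr}f(C)\le F(\delta_0)+\epsilon_n\tag{9}$$

and the calibration checks

$$|\mathrm{tr}(\hat C-C)|\le\epsilon_n,\quad|\mathrm{tr}[f'(C)(\hat C-C)]|\le\epsilon_n,\quad\mathrm{tr}[(\hat C-C)^2]\le\frac n\ell(\mathrm{tr}\,C)^2+\epsilon_n\tag{10}$$

all hold. Otherwise the loss is $1$. The sequence $\epsilon_n\to0$ is chosen below.

*Step 3: concentration.* Condition on the data and the decision. The error matrix is $\Gamma^{1/2}Z+P$ for a fixed matrix $P$. Put $N=PP^T/\ell$ and $\Omega=\Gamma+N$. The triangle inequality in the Schatten 4-norm gives

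$$\big|(\mathrm{tr}\,\hat C^2)^{1/4}-(\mathrm{tr}\,N^2)^{1/4}\big|\le\sigma_x\|Z\|/\sqrt\ell,\tag{11}$$

and the right side has bounded moments.

Suppose $\mathrm{tr}\,N^2=O(1)$. Gaussian moment calculations give $\mathbb E\hat C=\Omega$ and

$$\mathbb E\,\mathrm{tr}[(\hat C-C)^2]=\mathrm{tr}[(\Omega-C)^2]+\frac n\ell\big[(\mathrm{tr}\,\Omega)^2-(\mathrm{tr}\,N)^2\big]+O(1/n).\tag{12}$$

As a function of $Z$, each of the three statistics in (10) has squared gradient $O\big((\|\hat C\|_F+\sqrt n)^3/n^3\big)$. By (11) and the Gaussian Poincaré inequality, their variances are $O(n^{-3/2})$.

At ratio $\delta_0$, report the posterior mean and $C=\Gamma$. Then $N=0$, and (9) and (10) hold with probability tending to one if $\epsilon_n\to0$ slowly enough.

*Step 4: other ratios.* Suppose the success probability at ratio $\delta$ does not tend to zero. Along a subsequence, choose data and decisions for which the spectral law of $\Gamma$ converges to $\tilde\mu_\delta$ and the conditional success probability is bounded below.

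By (10) and (11), $\mathrm{tr}\,N^2=O(1)$. By Step 3, the means of the statistics satisfy (10) up to $o(1)$. With (12), this gives

$$\mathrm{tr}(\Omega-C)\to0,\qquad\mathrm{tr}[f'(C)(\Omega-C)]\to0,\qquad\mathrm{tr}[(\Omega-C)^2]\le\kappa^{-1}(\mathrm{tr}\,N)^2+o(1).$$

The first relation and (9) imply $0\le\mathrm{tr}\,N\le e(\delta_0)-e(\delta)+o(1)$. This excludes $\delta>\delta_0$.

For real $x,y$ we have $f(x)\le f(y)+f'(y)(x-y)+(x-y)^2$. Average this over pairs of eigenvalues of $\Omega$ and $C$, weighted by the squared inner products of their eigenvectors. Since $f$ is nondecreasing and $\Gamma\preceq\Omega$,

$$\mathrm{tr}f(\Gamma)\le\mathrm{tr}f(\Omega)\le\mathrm{tr}f(C)+\mathrm{tr}[f'(C)(\Omega-C)]+\mathrm{tr}[(\Omega-C)^2].$$

In the limit,

$$F(\delta)-F(\delta_0)\le\kappa^{-1}\big(e(\delta_0)-e(\delta)\big)^2.\tag{13}$$

For $\delta<\delta_0$, (8) now forces $\delta_0-\delta\ge\kappa c_1/c_2^2$. Take $c=c_1/c_2^2$. ∎

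Inequality (13) explains the jump to $4$. Its left side is linear in $\delta_0-\delta$ and its right side is quadratic, so it fails near $\delta_0$ for every $\kappa>0$.

### C. A Task Using One Snapshot

**Proposition 7.** *For any $L\ge1$, every $\delta_0\in[2,\delta_*]$ is the unique optimum of a task with an i.i.d. $\mathcal N(0,n)$ prior.*

*Proof.* The decision is an estimate $\hat x$ of the first snapshot $x$. The loss is $0$ if

$$\big|\|\hat x-x\|^2-n\,m_1(\delta_0)\big|\le\sqrt n,$$

and $1$ otherwise. Let $\Psi(v)=\mathbb P(|\mathcal N(0,2v)|\le1)$, which is strictly decreasing in $v$.

At ratio $\delta_0$, the squared error of least squares is distributed as $(m^2/n)\chi_n^2/\chi^2_{m-n+1}$, with independent chi-squared variables. By the central limit theorem, its success probability tends to $\Psi(m_2(\delta_0))$.

At any ratio $\delta$, given the data and the decision, the error is $\mathcal N(u,\Gamma)$ for some $u$, where $\Gamma$ is the posterior covariance. If $\delta\le1$, the Marchenko–Pastur law has an infinite inverse moment. The squared error divided by $n$ then diverges in probability for $u=0$, and hence for every $u$ by Anderson's inequality. The success probability tends to zero.

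If $\delta>1$, the eigenvalues of $\Gamma$ also satisfy (2). The squared error has mean $\mathrm{Tr}\,\Gamma+\|u\|^2$ and variance $2\mathrm{Tr}\,\Gamma^2+4u^T\Gamma u$. Its $k$-th cumulant is

$$2^{k-1}(k-1)!\,\big(\mathrm{Tr}\,\Gamma^k+k\,u^T\Gamma^{k-1}u\big).$$

For each $k\ge2$, this is at most a constant times the variance. The squared error is therefore asymptotically normal, uniformly in $u$.

By Chebyshev's inequality, a nonvanishing success probability requires $\|u\|^2/n\to m_1(\delta_0)-m_1(\delta)$. This is impossible when $m_1(\delta)>m_1(\delta_0)$, and in particular when $\delta>\delta_0$. In the remaining cases, the limiting success probability is at most $\Psi(J(\delta))$, where

$$J(\delta)=m_2(\delta)+2a_\delta\big(m_1(\delta_0)-m_1(\delta)\big).$$

Since $J(\delta_0)=m_2(\delta_0)$, it suffices to show that $J'<0$ on $(1,\delta_0)$. By (3),

$$J'(\delta)=\frac{\delta^3}{(\delta-1)^4}h(\delta)+2\frac{da_\delta}{d\delta}\big(m_1(\delta_0)-m_1(\delta)\big).$$

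On $(1,2.6)$ we have $\delta^3/(\delta-1)^4>2$. Convexity gives $h(\delta)\le-3(\delta_*-\delta)/(\delta_*-1)<-(\delta_*-\delta)$. Also $m_1'<1$, and $da_\delta/d\delta=\delta(\sqrt\delta+2)/(\sqrt\delta+1)^3$ lies in $(0,1)$. Hence

$$J'(\delta)<-2(\delta_*-\delta)+2(\delta_0-\delta)\le0.\qquad∎$$

## V. Analysis in Complex Domain

Now let $X$ be complex, and let $A$ and $W$ be circularly symmetric complex Gaussian. Transposes become adjoints, and orthogonal matrices become unitary. The limiting spectra are unchanged, so (1)–(3) and Lemmas 1 and 2 still hold. Three further changes are needed.

1. In Theorem 3, the ensembles are Hermitian with weight $e^{-L\,\mathrm{Tr}V}$. The transposed term in (14) of the Appendix is absent.
2. In Lemma 4, the Wishart density is proportional to $(\det G)^{d-L}e^{-\mathrm{Tr}\,G}$. Thus $d-1$ and $d_k-1$ become $d$ and $d_k$.
3. In Proposition 7, the least-squares error is $(m^2/n)\chi^2_{2n}/\chi^2_{2(m-n+1)}$, and the cumulants lose the factor $2^{k-1}$. Accordingly, $\Psi(v)=\mathbb P(|\mathcal N(0,v)|\le1)$.

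Equation (12) holds as written. All statements of Section IV therefore remain valid.

## VI. Bounds

The first bound is the ordering argument of [3], applied after aligning eigenvectors.

**Proposition 8.** *For any $L$ and $4\le\delta<\delta'$, the ratio $\delta$ simulates $\delta'$.*

*Proof.* Here $b_{\delta'}>b_\delta$, so Lemma 1 and continuity give $Q_{\delta'}>Q_\delta$ on all of $[0,1]$. Draw eigenvalues $\Lambda'$ for ratio $\delta'$ independently. By (2), $\Lambda'\succeq\Lambda$ with probability tending to one. Report $U\Lambda'U^T$, and add independent $\mathcal N(0,U(\Lambda'-\Lambda)U^T)$ noise to each column of the least-squares estimate. ∎

**Theorem 9 (Saturation Ratio).** *For the Gaussian system of Section II, in both the real and complex domains, $\delta_{\rm sat}=\delta_*$ if $L/n\to0$, and $\delta_{\rm sat}=4$ if $\limsup L/n>0$.*

*Proof.* Let $L=o(n)$ and $\delta_*\le\delta<\delta'$. For $t\in[\delta,\delta']$ we have $a_t\ge a_\delta$ and $m_1'(t)>0$. By (3),

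$$\int_\delta^{\delta'}\big(m_2'(t)-2a_\delta m_1'(t)\big)\,dt\ge\int_\delta^{\delta'}\frac{t^3h(t)}{(t-1)^4}\,dt>0.$$

So (6) holds, and Theorem 5 gives $\delta_{\rm sat}\le\delta_*$. By Proposition 7, no smaller ratio dominates $\delta_*$, which gives equality.

For any $L$, Proposition 8 gives $\delta_{\rm sat}\le4$. If $\limsup L/n>0$, apply Theorem 6 along a subsequence on which $L\ge\kappa n$. It shows that no $\delta_0\in(2,4)$ is dominated by the ratios just below it. Hence $\delta_{\rm sat}\ge4$. ∎

Theorem 6 and Proposition 7 also show how large the globally optimal ratio of a task can be.

| Snapshots | $\delta_{\rm sat}$ | Supremum of unique optima over tasks |
|---|---|---|
| $L/n\to0$ | $\delta_*$ | $\delta_*$, attained |
| $L/n\to\kappa\in(0,\infty)$ | $4$ | in $[\delta_*,4]$, tending to $4$ as $\kappa\to\infty$ |
| $L/n\to\infty$ | $4$ | $4$ |

## VII. Conclusions

With Gaussian matrices and quadratically decreasing SNR, the useful number of measurements is asymptotically bounded by a constant multiple of $n$, for all priors and bounded losses. The constant $2$ obtained in [1] for the MSE does not hold in this generality. The saturation ratio is $2.5832\ldots$ with sublinearly many snapshots and $4$ otherwise. When $L/n\to\kappa\in(0,\infty)$, every ratio in $(2,4)$ is a strict local optimum of some task. We have not determined the largest global optimum for fixed $\kappa$.

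## Appendix: Proof of Theorem 3

Let $v_k$, $V_k$ and $\nu_k$ be the slope, potential and law associated with $R_k$. Let $v$, $V$ and $\nu$ be those of $\sum_kR_k$. Put

$$w_k=v_k/v,\qquad S=\sum_kT_k,\qquad B'=(K+1)B.$$

Constants $C$ do not depend on $n$ or on the words used below. For a random matrix $M$, let $\|M\|_2=(\mathbb E\,\mathrm{tr}\,M^TM)^{1/2}$.

### A. Log-Concavity and Truncation

We use the following standard facts; see [14], [16]. Consider a density $e^{-\Phi}$ on $\mathbb R^N$, possibly supported on a convex set, with $\Phi-\alpha|x|^2/2$ convex. Then:

- $\mathrm{Var}\,\varphi\le\alpha^{-1}\mathbb E|\nabla\varphi|^2$ (Poincaré inequality).
- Relative entropy with respect to this density is at most $(2\alpha)^{-1}$ times relative Fisher information (logarithmic Sobolev inequality).
- A 1-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-\alpha r^2/2}$.
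- The mean squared distance to the mode is at most $N/\alpha$.

For fixed $B$ and large $n$, we have $V_k''\ge1/(2v_k)$ on $[-B,B]$. The trace of a convex function is convex, so these facts apply to $\mathsf P_B(R_k)$ with $\alpha=L/(4v_k)$. They apply likewise to $\mathsf P_{B'}(\sum_kR_k)$.

The mode of $T_k$ is $o(1)I$, and its mean is a multiple of $I$ by invariance. The last fact gives $\|\mathbb ET_k\|\le2\sqrt{v_k}+o(1)$. Apply the concentration bound to $y^TT_ky$, with $y$ in a $1/4$-net of the sphere of size at most $9^L$. For every large enough $B\ge3\sqrt v+1$, this gives

$$\mathbb P(\|T_k\|>B-1)\le e^{-L}.$$

Multiply the density of $T_k$ by $\zeta^2$, where $\zeta(T)=\min\{1,(B-\|T\|)_+\}$, and renormalise. This changes the law by $O(e^{-L})$ in total variation, preserves strong log-concavity, and makes the density Lipschitz. We use these modified laws from now on. The negative gradient of the log density is $\frac L2(\xi_k+\omega_k)$, where

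$$\xi_k=V_k'(T_k),\qquad\omega_k=-\frac{4\nabla\zeta}{L\zeta},\qquad\mathbb E\|\omega_k\|_F^2\le Ce^{-L}.$$

Write $V_k'(x)=x/v_k+u_k(x)$, with $u_k(x)=\sum_ju_{kj}x^j$. Fix a large constant $\rho\ge2B$. By Lemma 2 and Cauchy's estimates,

$$\varepsilon:=\max_k\sum_j|u_{kj}|\rho^j\to0.$$

### B. Traces of Words

Let $p$ be a word in $T_0,\dots,T_K$, of length $|p|$. An orthonormal basis $(E_a)$ of the symmetric matrices satisfies $\sum_aE_aME_a=\frac12((\mathrm{Tr}M)I+M^T)$. Integration by parts therefore gives

$$\mathbb E[(\xi_k+\omega_k)\,p]=\sum_{p=p_1T_kp_2}\mathbb E\big[\mathrm{tr}(p_1)\,p_2+L^{-1}p_1^Tp_2\big].\tag{14}$$

A linear combination of these identities over $k$, with coefficients summing to zero, also holds conditionally on $S$. This is because the corresponding directional derivatives annihilate functions of $S$.

Let $t_0,\dots,t_K$ be free variables with laws $\nu_k$ in a von Neumann algebra with trace $\tau$. Their sum $s$ has law $\nu$. When a word appears under $\tau$, it is evaluated at the $t_k$. By [17, Proposition 3.6], freeness extends the one-variable identity (5) to all words:

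$$\tau\big(V_k'(t_k)\,p\big)=\sum_{p=p_1T_kp_2}\tau(p_1)\,\tau(p_2).\tag{15}$$

Define

$$\Theta=\sup_p\rho^{-|p|}\,\|\mathrm{tr}\,p-\tau(p)\|_{L^2}.$$

This is finite because both traces are bounded by $B^{|p|}$. By the Poincaré inequality, the standard deviation of $\mathrm{tr}\,p$ is at most $C|p|B^{|p|}/L$.

Take the trace of (14) and subtract (15). For $|p|=j$, using $\sum_{i<j}\rho^iB^{j-1-i}\le2\rho^{j-1}$, we get

$$|\mathbb E\,\mathrm{tr}(T_kp)-\tau(t_kp)|\le v_k\big(4\rho^{j-1}+\varepsilon\rho^j\big)\Theta+C(j+1)B^j/L.$$

Divide by $\rho^{j+1}$ and add the fluctuation bound. For large $\rho$ and $n$, this gives $\Theta\le\Theta/2+C/L$. Hence

$$\Theta\le C/L.\tag{16}$$

### C. Conditional Expectations

Put $\bar u=\sum_kw_ku_k(T_k)$ and $\bar\xi=\sum_kw_k\xi_k=S/v+\bar u$. Then

$$T_k=w_kS+v_k(\xi_k-\bar\xi)-v_k\big(u_k(T_k)-\bar u\big).\tag{17}$$

Let $\mathcal B$ be a Banach space with an operator $\sigma$ of norm at most $B'$. Consider families $y=(y_p)$ in $\mathcal B$, indexed by words, with norm $\sup_p\rho^{-|p|}\|y_p\|$. Extend $p\mapsto y_p$ linearly to power series. Define an operator $\mathcal K$ by $(\mathcal Ky)_1=0$ for the empty word, and

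$$(\mathcal Ky)_{T_kp}=w_k\sigma y_p+v_k\sum_l(\mathbf 1_{l=k}-w_l)\sum_{p=p_1T_lp_2}\tau(p_1)\,y_{p_2}-v_k\,y_{(u_k(T_k)-\bar u)p}.$$

For large $\rho$ and $n$,

$$\|\mathcal K\|\le B'/\rho+2v/\rho^2+2v\varepsilon/\rho\le1/2.$$

Let $\iota$ be the family equal to the unit at the empty word and to zero elsewhere. The equation $y=\iota+\mathcal Ky$ has a unique solution in each of the following three spaces.

*Analytic functions.* Let $\mathcal B$ be the disc algebra on $|z|\le B'$, with $\sigma$ multiplication by $z$. Call the solution $(\phi_p)$.

*Functions of $s$.* Let $\mathcal B=L^\infty(\nu)$, with $\sigma$ multiplication by $s$. Let $E_s$ be the trace-preserving conditional expectation onto functions of $s$. Apply (15) to $p\,q(s)$ for polynomials $q$, and use (17). The terms in which $q(s)$ is differentiated cancel, since $\sum_l(\mathbf 1_{l=k}-w_l)=0$. So $(E_s[p])$ solves the equation, and uniqueness gives $E_s[p]=\phi_p(s)$.

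Next apply (15) to $q(s)$ alone, and compare with (5) for $\nu$. This gives $E_s[V_k'(t_k)]=V'(s)$ for each $k$. Therefore

$$z/v+\phi_{\bar u}(z)=V'(z)\tag{18}$$

on the support of $\nu$, and on the whole disc by analyticity.

*Functions of $S$.* Let $\mathcal B$ be the space of matrix-valued functions of $S$ with norm $\|\cdot\|_2$, with $\sigma$ left multiplication by $S$. The family $(\phi_p(S))$ solves the equation exactly.

By (17) and the conditional form of (14), the family $y_p=\mathbb E[p\mid S]$ solves it up to a residual. At a word $T_kp$ with $|p|=j$, this residual has three sources:

- Replacing $\mathrm{tr}(p_1)$ by $\tau(p_1)$ costs at most $C\rho^j/L$, by (16).
- The transposed terms cost at most $CjB^j/L$.
- The terms containing $\omega_l$ cost at most $CB^je^{-L/2}$.

The residual thus has norm at most $C/L$. Since $\|\mathcal K\|\le1/2$,

$$\big\|\mathbb E[p\mid S]-\phi_p(S)\big\|_2\le C\rho^{|p|}/L.$$

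Apply this to the power series $\bar u$ and use (18). The linear term $S/v$ cancels exactly, leaving

$$\big\|\mathbb E[\bar\xi\mid S]-V'(S)\big\|_2\le C\varepsilon/L.\tag{19}$$

### D. Total Variation

The density of $S$ is a convolution of Lipschitz densities, and it is supported in $\{\|S\|\le B'\}$. The negative gradient of its logarithm equals $\frac L2\mathbb E[\xi_k+\omega_k\mid S]$ for every $k$. Average these expressions with weights $w_k$.

By (19), the Fisher information of $S$ relative to $\mathsf P_{B'}(\sum_kR_k)$ is at most $CL\varepsilon^2+CL^2e^{-L}$. The logarithmic Sobolev inequality then bounds the relative entropy by $C\varepsilon^2+CLe^{-L}$, which tends to zero. Pinsker's inequality completes the proof. ∎
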